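# GULP across resolutions: a classification of regularization sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GULP distance compares representations through their ridge regression probes, and its regularization parameter $\lambda$ has been interpreted as a resolution. We ask which families of pairwise distance tables can arise as $\lambda$ varies over a fixed collection of representations. We classify these families up to a universal factor of 7: they consist of one arbitrary Euclidean configuration per octave of $\lambda$, mixed with explicit weights. It follows that any sequence of dendrograms can occur, while Gaussian blurring at length $\lambda$ is impossible with bounded distortion. For $m$ representations and $L$ octaves, we show that the width needed to reproduce the tables up to a constant factor is of order $L\sqrt{\log m}$. Some constant factor must be lost: below an absolute threshold of distortion, realizability is undecidable already for two values of $\lambda$.

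## 1 Introduction

A collection of trained networks is often summarized by a table of pairwise distances, which is then drawn as an embedding or a dendrogram. The GULP distance [BLSR22] produces one such table for each ridge parameter $\lambda$. Its authors observe coarser clusters of ImageNet models at larger $\lambda$, and propose to read $\lambda$ as a resolution. But *what does the picture at one resolution imply about the picture at another?* An answer is needed to tell which features of these pictures come from the networks and which are forced by the metric.

**Our contributions.** We call the family of tables indexed by $\lambda$ a *sweep*, and determine which sweeps are possible.

- Up to distortion 7, GULP sweeps are exactly the sums of independent Euclidean layers, one per octave (Thm 1). The constant does not depend on the number of representations, their widths, or the range of $\lambda$.
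- Coarsening is not forced: every sequence of dendrograms occurs (Cor 1).
- Distances can change at most in proportion to $\lambda$, and every Euclidean sweep that changes at a smaller exponent is realizable with bounded distortion. At the critical exponent there are further constraints. Gaussian blurring over $L$ octaves requires distortion $\Theta(\sqrt{L/\log L})$, although any two of its tables are realizable within $\sqrt2$ (Thm 2, Prop 1).
- At any fixed distortion $D\ge7$, the optimal width for reproducing a sweep is $\Theta(L\sqrt{\log m})$ (Thm 3).
- At distortion $1+\varepsilon_0$, no algorithm recognizes GULP sweeps, and no computable width suffices (Thm 4).

**Related work.** The paper [BLSR22] shows that each table is Euclidean and connects extreme values of $\lambda$ with CCA and CKA. Later work interprets GULP as an average over decoding tasks and compares it with the Procrustes distance between whitened representations [HLW24]. It has also been extended to kernel probes [MS25], and a related interpolating family of metrics appears in [WKKL21]. We know of no earlier characterization of the tables that can occur together.

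Gluing one embedding per scale is a standard device in metric geometry [Ass83], and we compress each layer using [JL84]. Lower bounds on dimension reduction are known for the nuclear norm [NPS18, RV19]. From Regev and Vidick [RV19], who prove an exponential bound at distortion $1+m^{-c}$, we borrow the plan of turning distance constraints into operator identities. Our encoding also resembles linkage constructions [KM02], and Gram matrices of positive operators were related to nonlocal games in [LP15]. In contrast with the nuclear norm, every $d_\lambda$ is Hilbertian, and the obstruction comes only from coupling two Euclidean tables. Theorem 4 uses $\mathrm{MIP}^*=\mathrm{RE}$ [JNV+20, DFN+24]. The other results do not.

**Outline.** Section 2 gives the classification and its consequences. Section 3 determines the optimal width, and Section 4 treats small distortion. Section 5 concludes. The longer proofs are in Appendix A.

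## 2 GULP sweeps

Let $\mathcal H$ be the space of centered functions in $L^2(P_X)$, assumed infinite-dimensional. A centered representation $\phi=(\phi_1,\dots,\phi_k)$ has the kernel operator $K=\sum_a\phi_a\otimes\phi_a$ on $\mathcal H$. Every positive semidefinite operator of rank at most $k$ arises in this way, so we identify representations with such operators.

Put $h_\lambda(a)=a/(a+\lambda)$. The operator $h_\lambda(K)$ sends a regression function to its ridge fit, and the GULP distance is

$$d_\lambda(K,K')=\|h_\lambda(K)-h_\lambda(K')\|,$$

where $\|\cdot\|$ is the Hilbert–Schmidt norm. This is the closed form in [BLSR22, Prop. 1 and Lemma 1], and the quantity used in the experiments there. (The supremum in their Definition 1 gives the operator norm of the same difference, which we do not study.)

**Definition 1.** A *sweep* on $\Lambda\subset(0,\infty)$ is a family $(\rho_\lambda)_{\lambda\in\Lambda}$ of symmetric nonnegative $m\times m$ tables with zero diagonal. It is a *GULP sweep* if $\rho_\lambda(i,j)=d_\lambda(K_i,K_j)$ for some $K_1,\dots,K_m$. The largest rank of these operators is its *width*. Two sweeps are *within distortion $D$* if there is $s>0$ such that

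$$s\rho_\lambda(i,j)\le\rho'_\lambda(i,j)\le Ds\,\rho_\lambda(i,j)\qquad\text{for all }\lambda\in\Lambda\text{ and all }i,j.$$

A sweep is *attainable* if it is within distortion $1+\varepsilon$ of a GULP sweep for every $\varepsilon>0$.

The factor $s$ is shared by the whole sweep, and is invisible in an embedding or a dendrogram. Squared distances add under direct sums. Taking many copies shows that positive combinations of squared attainable sweeps are again squared attainable sweeps.

Multiplying $\lambda$ and all the $K_i$ by the same number changes nothing. We therefore drop the normalization $\operatorname{tr}K=1$ of [BLSR22] and work on windows $[1,2^L]$, with $L\ge1$ an integer. To restore the normalization, replace $K_i$ by $K_i\oplus(N-\operatorname{tr}K_i)$ and divide the operators and $\lambda$ by $N$. This adds one coordinate, and its distortion on compact $\Lambda$ tends to 1 as $N\to\infty$. Thus our results apply to normalized representations when $\Lambda$ is specified up to a common factor.

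We use two standard facts. First, let $(a_p,u_p)$ and $(b_q,v_q)$ be orthonormal eigensystems of $K$ and $K'$ on a space containing both ranges. Since $\langle u_p,(f(K)-f(K'))v_q\rangle=(f(a_p)-f(b_q))\langle u_p,v_q\rangle$, we have

$$\|f(K)-f(K')\|^2=\sum_{p,q}\langle u_p,v_q\rangle^2\,(f(a_p)-f(b_q))^2. \tag{1}$$

Second, a table with off-diagonal entries in $[1-\frac1m,1+\frac1m]$ consists of squared Euclidean distances. Indeed, if $\sum c_i=0$ then $-\sum c_ic_jE_{ij}\ge\|c\|_2^2-\frac1m\|c\|_1^2\ge0$, and Schoenberg's criterion applies [Sch35].

### 2.1 Structural properties

Let $\omega(r)=r/(1+r)^2$. Then $\omega(r)=\omega(1/r)$ and

$$\tfrac14\min(r,1/r)\le\omega(r)\le\min(r,1/r).$$

**Definition 2.** A sweep is *layered* if

$$\boxed{\ \rho_\lambda(i,j)^2=\sum_a\omega(\lambda/a)^2\,\|x_i^a-x_j^a\|^2\ }$$

for finitely many *levels* $a>0$ and arbitrary Euclidean configurations $x^a_1,\dots,x^a_m$, called the *layers*.

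**Theorem 1.** *(i) Every layered sweep is attainable on $(0,\infty)$.*

*(ii) On $[1,2^L]$, every GULP sweep is within distortion $6.75$ of a layered sweep with levels $2^t$, $-6\le t\le L+6$.*

Part (i) follows from a more precise statement.

**Lemma 1.** *Consider a layered sweep with $n$ layers in $\mathbb R^r$, and let $\varepsilon>0$. It is within distortion $1+\varepsilon$ on $(0,\infty)$ of a GULP sweep of width $O(n\sqrt r)$ whose operators have equal traces. At width $n(r+1)$, the operators can also be taken to commute.*

*Proof.* Identify $\mathbb R^r$ isometrically with a space of traceless symmetric matrices of size $O(\sqrt r)$, or of traceless diagonal matrices of size $r+1$. Let $S_i^a$ correspond to $x_i^a$. After a common rescaling, all these matrices have operator norm at most 1. For $0<\delta<1$, set

$$K_i=\bigoplus_a a\,(I+\delta S_i^a).$$

The resolvent identity gives

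$$h_\lambda(K_i)-h_\lambda(K_j)=\lambda(K_i+\lambda)^{-1}(K_i-K_j)(K_j+\lambda)^{-1}.$$

In block $a$, the eigenvalues of $K_i+\lambda$ lie between $(1-\delta)(a+\lambda)$ and $(1+\delta)(a+\lambda)$. The norm of this block of the difference is therefore $\delta\,\omega(\lambda/a)\|S_i^a-S_j^a\|$ times a factor between $(1+\delta)^{-2}$ and $(1-\delta)^{-2}$. Take $\delta$ small. ∎

For part (ii), we cut the logarithm into octaves. Define

$$g_t(a)=\min\{1,\max\{0,\log_2a-t+\tfrac12\}\},\qquad g_t(0)=0.$$

**Lemma 2.** *Let $\ell=\ln2$, $a,b\ge0$ and $\lambda>0$. Put $S=\ell^2\sum_{t\in\mathbb Z}\omega(\lambda/2^t)^2(g_t(a)-g_t(b))^2$. Then*

$$\tfrac12S\le(h_\lambda(a)-h_\lambda(b))^2\le(12/\ell+4)\,S.$$

The proof is in Appendix A.1.

*Proof of Theorem 1(ii).* Apply Lemma 2 to each term of (1). This shows that the GULP sweep is within distortion $\sqrt{24/\ell+8}<6.53$ of the sweep with layers $x_i^t=g_t(K_i)$ at all levels $2^t$, $t\in\mathbb Z$.

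It remains to merge the outer layers. For $\lambda\ge1$ and $t\le-6$,

$$\frac{\omega(\lambda/2^t)}{2^{t+6}\,\omega(\lambda/2^{-6})}=\Big(\frac{2^{-6}+\lambda}{2^t+\lambda}\Big)^2\in[1,(1+2^{-6})^2].$$

We replace these layers by the single layer $\bigoplus_{t\le-6}2^{t+6}x_i^t$ at level $2^{-6}$. This sum converges because $\|x_i^t\|^2\le\operatorname{rank}K_i$.

Likewise, for $\lambda\le2^L$ and $t\ge L+6$, the ratio of $\omega(\lambda/2^t)$ to $2^{L+6-t}\omega(\lambda/2^{L+6})$ lies in the same interval. We replace those layers by $\bigoplus_{t\ge L+6}2^{L+6-t}x_i^t$. The total distortion is at most $6.53(1+2^{-6})^2<6.75$. ∎

For finite $\Lambda\subset[1,2^L]$, finding the closest layered sweep with these levels is a semidefinite program in $L+13$ Gram matrices. By Theorem 1, it determines the distortion from any given sweep to the set of GULP sweeps within a factor 7.

### 2.2 Comparison with coarsening and blurring

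We now test two meanings of "resolution". The first is that clusters merge as $\lambda$ grows. No such property is built into GULP.

**Corollary 1.** *Fix $\lambda_1<\dots<\lambda_n$, and for each $\lambda_u$ a strict ordering of the pairs of $\{1,\dots,m\}$. There are representations with $\operatorname{tr}K_i=1$ whose distances at each $\lambda_u$ have the prescribed order. In particular, the $n$ single-linkage or complete-linkage trees can be prescribed independently.*

*Proof.* The rational functions $a\mapsto\omega(\lambda_u/a)^2$ have distinct poles, so they are linearly independent on every interval. Hence there are arbitrarily small levels $a_1,\dots,a_n$ for which the matrix $\Omega_{uv}=\omega(\lambda_u/a_v)^2$ is invertible.

Let $B_u$ be a table with the $u$-th ordering. For small $\varepsilon>0$, the tables with off-diagonal entries $1+\varepsilon\sum_u(\Omega^{-1})_{vu}B_u(i,j)$ are squared Euclidean. Using them as layers at the levels $a_v$ gives $\rho_{\lambda_u}(i,j)^2=\mathrm{const}_u+\varepsilon B_u(i,j)$ for $i\ne j$.

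Lemma 1 realizes these strict orderings with operators of a common trace, which is less than 1 if the levels are small enough. Appending the same extra coordinate to every representation brings the trace to 1. ∎

The second meaning is that $\lambda$ acts as a blurring length. The model case is the *Gaussian sweep*

$$\rho_\lambda(i,j)^2=1-e^{-(i-j)^2/\lambda^2},\qquad i,j\in\{0,\dots,2^L\}.$$

Say that a sweep is *Euclidean* if each of its tables is. Say that it has *speed at most $\alpha$* if $\rho_\mu\le\max(\mu/\lambda,\lambda/\mu)^\alpha\rho_\lambda$ entrywise for all $\lambda,\mu$.

**Theorem 2.** *(i) Every GULP sweep is Euclidean and has speed at most 1.*

*(ii) Every Euclidean sweep on $[1,2^L]$ of speed at most $\alpha\in[0,1]$ is within distortion $O(\min\{(1-\alpha)^{-1/2},\sqrt L\})$ of a GULP sweep.*

*(iii) The Gaussian sweep is Euclidean and has speed at most 1. For $L\ge2$, its least distortion from a GULP sweep on $[1,2^L]$ is $\Theta(\sqrt{L/\log L})$.*

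The proof is in Appendix A.2. The idea behind (iii) is that each range of octaves needs its own layers to separate the points at that length. All of these layers then contribute to the distance between neighboring points at the largest $\lambda$. This obstruction cannot be seen from one or two tables.

**Proposition 1.** *At a single $\lambda$, every Euclidean table is attainable with width 1. On $\Lambda=\{1,\kappa\}$ with $\kappa>1$, every Euclidean sweep of speed at most 1 is within distortion $\sqrt2$ of a GULP sweep.*

*Proof.* For the first claim, take $K_i=u_i\otimes u_i$ with $u_i=e+\delta x_i$, where $e$ is a unit vector orthogonal to the given points $x_i$. Then $h_\lambda(K_i)=K_i/(\|u_i\|^2+\lambda)$, so

$$d_\lambda(K_i,K_j)=\frac{\sqrt2\,\delta}{1+\lambda}\|x_i-x_j\|+O(\delta^2).$$

For the second, use a layer with distances $\rho_1/a$ at level $a\to0$, and a layer with distances $b\rho_\kappa/\kappa$ at level $b\to\infty$. The squared tables converge to $\rho_1^2+\kappa^{-2}\rho_\kappa^2$ and $\rho_\kappa^2+\kappa^{-2}\rho_1^2$. Their ratios to $\rho_1^2$ and $\rho_\kappa^2$ lie in $[1+\kappa^{-4},2]$. Now apply Lemma 1. ∎

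## 3 Narrow realizations of GULP sweeps

By Proposition 1, a single table says nothing about the width of the representations behind it. A sweep does. Let $k(m,L,D)$ be the least $k$ such that every GULP sweep of $m$ representations on $[1,2^L]$ is within distortion $D$ of one of width at most $k$.

**Theorem 3.** *For $m\ge2$, we have $k(m,L,7)=O(L\sqrt{\log m})$. Conversely, for every $D\ge1$ there are $c_D,L_D>0$ such that*

$$k(m,L,D)\ge c_D\,L\sqrt{\log m}\qquad\text{whenever }L\ge L_D\text{ and }m\ge L^2.$$

For the upper bound, start from Theorem 1(ii). Embed each of the $L+13$ layers in dimension $O(\log m)$ with distortion $1.03$ [JL84], and apply Lemma 1 with $\varepsilon=0.005$. The total distortion is below 7.

The same argument gives commuting representations of width $O(L\log m)$. So, up to a factor 7, any sweep can be imitated by representations that share all their principal directions and differ only in variances.

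The lower bound is proved in Appendix A.3. It shows that a cluster whose distances peak at $\lambda=a$ forces many eigenvalues near $a$.

## 4 Undecidability at small distortion

One might hope to refine Theorem 1 into a description accurate to $1+\varepsilon$ for every $\varepsilon>0$. No effective description of this kind exists, even for two tables.

**Theorem 4.** *For every $\kappa>1$ there is $\varepsilon_0>0$ such that the following hold on $\Lambda=\{1,\kappa\}$.*

*(i) No algorithm, given the two squared tables of a sweep with rational entries, accepts every attainable sweep and rejects every sweep that is not within distortion $1+\varepsilon_0$ of a GULP sweep.*

*(ii) There is no computable function $f$ such that every GULP sweep of $m$ representations is within distortion $1+\varepsilon_0$ of one of width at most $f(m)$.*

Taking $\kappa=2$ shows that $k(m,L,1+\varepsilon_0)$ has no computable bound in $m$, for every $L\ge1$ and an absolute $\varepsilon_0$.

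The proof is in Appendix A.4. It starts from the matrices $A_i=(K_i+\kappa)(K_i+1)^{-1}$, which satisfy

$$A_i=\kappa I-(\kappa-1)h_1(K_i),\qquad A_i^{-1}=\kappa^{-1}I+(1-\kappa^{-1})h_\kappa(K_i). \tag{2}$$

Up to constant factors, the two tables list the distances between some positive definite matrices and the distances between their inverses. Each table can enforce affine relations. Requiring three matrices to be collinear in both tables, with suitable ratios, forces their differences to come from a projection. Affine relations among projections can then express a nonlocal game.

## 5 Conclusion

We have classified GULP sweeps up to a universal constant and found the width needed to realize them. We have also shown that no effective classification is accurate to an arbitrarily small factor. These are worst-case results, and they do not explain why trained networks appear to cluster more coarsely at large $\lambda$. They do show that this observation is a property of those networks, since the metric allows every other sequence of dendrograms.

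Two quantitative questions remain open. For two tables, the distortion at which recognition becomes decidable lies between $1+\varepsilon_0$ and $\sqrt2$. For general Euclidean sweeps of speed 1, Theorem 2 leaves a gap of $\sqrt{\log L}$ in the worst-case distortion.

## References

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

[BLSR22] E. Boix-Adserà, H. Lawrence, G. Stepaniants, P. Rigollet. GULP: a prediction-based metric between representations. *NeurIPS*, 2022. arXiv:2210.06545.

[CM25] E. Culf, K. Mastel. RE-completeness of entangled constraint satisfaction problems. arXiv:2410.21223.

[DFN+24] Y. Dong, H. Fu, A. Natarajan, M. Qin, H. Xu, P. Yao. The computational advantage of MIP\* vanishes in the presence of noise. *CCC*, 2024. arXiv:2312.04360.

[HLW24] S. Harvey, D. Lipshutz, A. Williams. What representational similarity measures imply about decodable information. arXiv:2411.08197.

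[JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[JNV+20] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\* = RE. arXiv:2001.04383.

[KM02] M. Kapovich, J. Millson. Universality theorems for configuration spaces of planar linkages. *Topology*, 2002.

[LP15] M. Laurent, T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM J. Optim.*, 2015.

[MS25] S. Mukherjee, B. Sriperumbudur. Uniform Kernel Prober. arXiv:2502.07369.

[NPS18] A. Naor, G. Pisier, G. Schechtman. Impossibility of dimension reduction in the nuclear norm. *SODA*, 2018.

[RV19] O. Regev, T. Vidick. Bounds on dimension reduction in the nuclear norm. arXiv:1901.09480.

[Sch35] I. Schoenberg. Remarks to Maurice Fréchet's article. *Ann. of Math.*, 1935.

[Tar51] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. 1951.

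[WKKL21] A. Williams, E. Kunz, S. Kornblith, S. Linderman. Generalized shape metrics on neural representations. *NeurIPS*, 2021.

## A Deferred proofs

### A.1 Decomposition into octaves, proof of Lemma 2

Assume $b<a$, and let $J=(\ln b,\ln a)$, with $\ln0=-\infty$. Put

$$p(s)=\frac{d}{ds}h_\lambda(e^s)=\omega(\lambda e^{-s}).$$

Writing $h=h_\lambda(e^s)$, we have $p=h(1-h)$ and $|(\ln p)'|=|1-2h|\le1$. On $I_t=((t-\frac12)\ell,(t+\frac12)\ell)$, the function $p$ is therefore within a factor $\sqrt2$ of $p_t=\omega(\lambda/2^t)$.

Let $y_t=p_t\,|I_t\cap J|$, so that $S=\sum y_t^2$. Then

$$h_\lambda(a)-h_\lambda(b)=\int_Jp\ \ge\ \frac1{\sqrt2}\sum_ty_t\ \ge\ \sqrt{S/2}.$$

For the upper bound, let $\mathcal T$ be the set of $t$ with $I_t\subset J$. Up to endpoints, these $I_t$ form an interval $J_0$. Set $M=\int_{J_0}p$. The substitution $x=h$ turns $\int_{J_0}p^2$ into the integral of $x(1-x)$ over a subinterval of $[0,1]$ of length $M$. By concavity, this is smallest when the subinterval is $[0,M]$. Hence

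$$\frac{M^2}6\le\frac{M^2}2-\frac{M^3}3\le\int_{J_0}p^2\le\sum_{t\in\mathcal T}2\ell p_t^2=\frac2\ell\sum_{t\in\mathcal T}y_t^2.$$

At most two further intervals $I_t$ meet $J$, and each contributes at most $\sqrt2\,y_t$ to $\int_Jp$. Cauchy–Schwarz now gives $(\int_Jp)^2\le(12/\ell+2+2)S$. ∎

### A.2 The speed limit, proof of Theorem 2

**Part (i).** The tables are Euclidean by definition. For $a\ne b$,

$$\frac{h_\mu(a)-h_\mu(b)}{h_\lambda(a)-h_\lambda(b)}=\frac{\mu\,(a+\lambda)(b+\lambda)}{\lambda\,(a+\mu)(b+\mu)}. \tag{3}$$

This ratio lies between $\lambda/\mu$ and $\mu/\lambda$. Apply (1).

**Part (ii).** Consider the layered sweep

$$\tilde\rho_\lambda^2=\sum_{t=0}^L\omega(\lambda/2^t)^2\rho_{2^t}^2.$$

The term with $1\le\lambda/2^t<2$ gives $\tilde\rho_\lambda\ge\frac29\cdot\frac12\rho_\lambda$. On the other hand,

$$\tilde\rho_\lambda^2\le\rho_\lambda^2\sum_{t=0}^L4^{-(1-\alpha)|t-\log_2\lambda|}=O\big(\min\{(1-\alpha)^{-1},L\}\big)\,\rho_\lambda^2.$$

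Apply Theorem 1(i).

**Part (iii).** The Gaussian kernel is positive definite, so the sweep is Euclidean. As $\lambda$ grows, $\rho_\lambda$ decreases. Also $\lambda\rho_\lambda$ increases, because $(1-e^{-x})/x$ is decreasing in $x$. Thus the speed is at most 1.

*Lower bound.* Suppose the sweep is within distortion $D/7$ of a GULP sweep. Theorem 1 gives a layered sweep $\tilde\rho$, with layers $x^t$ at the levels $2^t$ for $-6\le t\le L+6$, such that $\rho\le\tilde\rho\le D\rho$. Below, $C$ denotes absolute constants.

For $0\le u\le L$, let $e_t(u)$ be the average of $\|x_i^t-x^t_{i+2^u}\|^2$ over the multiples $i$ of $2^u$ in $[0,2^L)$. Put $w_t=4^te_t(0)$. We claim that

$$\sum_tw_t\le CD^2,\qquad e_t(u)\le4^{u-t}w_t,\qquad e_t(u)\le CD^2. \tag{4}$$

For the first bound, take $\lambda=2^L$. Neighboring points then have $\rho_\lambda^2\le4^{-L}$, and $\omega(2^{L-t})\ge2^{t-L}/65^2$ for every level. The second bound follows from the triangle inequality and Cauchy–Schwarz. For the third, take the $\lambda\in[1,2^L]$ closest to $2^t$ and use $\rho_\lambda\le1$.

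Now take $\lambda=2^u$ and pairs at distance $2^u$. By (4),

$$1-e^{-1}\le\sum_t4^{-|t-u|}e_t(u)\le\sum_t\min\{w_t,\ CD^24^{-|t-u|}\}.$$

For a suitable $b=O(\log D)$, the terms with $|t-u|>b$ contribute at most $1/10$. Hence $\sum_{|t-u|\le b}w_t\ge1/2$ for every $u$. Summing over $u$ and using (4) gives

$$(L+1)/2\le(2b+1)\,CD^2.$$

So $D^2\log D=\Omega(L)$, that is, $D=\Omega(\sqrt{L/\log L})$.

*Upper bound.* Let $B=2L^{1/4}$ and $n=\lceil L/\log_2B\rceil$. Define

$$\tilde\rho_\lambda^2=\sum_{t=1}^n\omega(\lambda/B^{t-1})^2\,B^2\rho_{B^t}^2.$$

If $B^{t-1}\le\lambda\le B^t$, then term $t$ is at least $\frac1{16}(B^t/\lambda)^2\rho_{B^t}^2\ge\frac1{16}\rho_\lambda^2$.

Each term with $B^t\le\lambda$ is at most $(B^t/\lambda)^2\rho_{B^t}^2\le\rho_\lambda^2$. In the other terms $\rho_{B^t}\le\rho_\lambda$, and the weights $\omega(\lambda/B^{t-1})^2$ have bounded sum. The distortion is thus $O(\sqrt{n+B^2})=O(\sqrt{L/\log L})$, and Theorem 1(i) finishes the proof. ∎

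### A.3 Optimality of the width, proof of Theorem 3

Let $R=192D$, $N=\lfloor L/(2\log_2R)\rfloor$, and $a_u=R^{2u-1}$ for $1\le u\le N$. The intervals $(a_u/R,a_uR)$ are disjoint, and their closures lie in $[1,2^L]$. For $L\ge L_D$ and $m\ge L^2$, we have $N\ge1$ and $n:=\lfloor(m-1)/N\rfloor\ge\sqrt m$.

Choose a base point $0$ and disjoint groups $G_1,\dots,G_N$ of $n$ other points. In the layer at level $a_u$, let $G_u\cup\{0\}$ form a regular simplex of unit side, and put all remaining points at the base point. This layered sweep is within distortion 2 of a GULP sweep. So there are $K_i$ of rank at most $k=k(m,L,D)$, and $s>0$, such that

$$s\,\omega(\lambda/a_u)\le d_\lambda(K_i,K_j)\le2Ds\,\omega(\lambda/a_u)$$

for all $\lambda\in[1,2^L]$ and distinct $i,j\in G_u\cup\{0\}$.

Fix $u$ and write $a=a_u$. Let $\Pi$ be the spectral projection of $K_0$ for $(a/R,aR)$, and let $r$ be its rank. For $i\in G_u$, put $\Delta_i=h_a(K_i)-h_a(K_0)$. By (3), for all $y\ge0$,

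$$|h_a(x)-h_a(y)|\le\begin{cases}2\,|h_{a/R}(x)-h_{a/R}(y)|&\text{if }x\le a/R,\\[2pt] 2\,|h_{aR}(x)-h_{aR}(y)|&\text{if }x\ge aR.\end{cases}$$

Use the expansion (1), restricted to the eigenvalues of $K_0$ outside $(a/R,aR)$. It gives

$$\|(I-\Pi)\Delta_i\|^2\le4\,d_{a/R}(K_0,K_i)^2+4\,d_{aR}(K_0,K_i)^2\le(6Ds/R)^2.$$

Since $\Delta_i$ is symmetric, $\|\Delta_i-\Pi\Delta_i\Pi\|\le12Ds/R=s/16$.

The $\Delta_i$ have norm at most $Ds/2$ and are $s/4$-separated. The $n$ matrices $\Pi\Delta_i\Pi$ are therefore $s/8$-separated, and lie in a ball of radius $Ds/2$ in a space of dimension at most $r^2$. Comparing volumes gives $n\le(1+8D)^{r^2}$.

This bounds from below the number of eigenvalues of $K_0$ in each of $N$ disjoint intervals. Hence

$$k\ge N\sqrt{\frac{\log n}{\log(1+8D)}}\ge c_D\,L\sqrt{\log m}.\qquad∎$$

### A.4 Encoding nonlocal games, proof of Theorem 4

We use the following published result.

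**Theorem 5** ([JNV+20], in the constant-answer form of [DFN+24, Thm 6.10]; see also [CM25, §1 and Thm 2.2]). *There are $q\in\mathbb N$, $\delta_0>0$, and a computable map from Turing machines to finite synchronous two-player games with $q$ answers, with the following property. If the machine halts, the game has synchronous quantum value 1. Otherwise its quantum value is at most $1-\delta_0$.*

Let $V$ be the question set of such a game. Let $F$ consist of the pairs $((v,a),(w,b))$ such that $(v,w)$ is asked with positive probability and the answers $(a,b)$ are rejected. Add to $F$ all pairs $((v,a),(v,b))$ with $a\ne b$.

A *solution of dimension $N$ and error $\eta$* is a family of orthogonal projections $P_x$ on $\mathbb R^N$, indexed by $x\in V\times[q]$, such that

$$\sum_aP_{v,a}=I\quad(v\in V),\qquad\operatorname{tr}(P_xP_y)\le\eta N\quad((x,y)\in F).$$

If the machine halts, there are solutions with arbitrarily small error. To see this, note that a finite-dimensional synchronous strategy is a mixture of strategies given by normalized matrix traces. Select its best component, and identify $\mathbb C^N$ with $\mathbb R^{2N}$.

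Conversely, a solution with error $\eta$, played on a maximally entangled state, loses with probability at most $q^2\eta$. Fix a positive rational $\delta<\delta_0/q^2$. If the machine does not halt, there is no solution with error $\delta$.

From now on, constants depend only on $\kappa$, $q$ and $\delta_0$.

**The test.** Fix a rational $\theta\in(0,1)$ with $(1+\theta)(1+2\theta)\le\kappa$. The *labels* are a symbol $\star$, the elements of $V\times[q]$, and the elements of $F$. The $m$ points are a base point $0$ and two points $p,\bar p$ for each label $p$. Consider the expressions

$$\begin{aligned}
&2A_{\bar p}-A_p-A_0&&\text{for each label }p,&&\text{(R1)}\\
&\textstyle\sum_a(A_{v,a}-A_0)-(A_\star-A_0)&&\text{for each }v\in V,&&\text{(R2)}\\
&A_e-A_x-A_y+A_0&&\text{for each }e=(x,y)\in F,&&\text{(R3)}\\
&(2+\theta)A_{\bar p}^{-1}-(1+\theta)A_p^{-1}-A_0^{-1}&&\text{for each label }p.&&\text{(R4)}
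\end{aligned}$$

Each has a coefficient vector $c$ with $\sum c_i=0$ and $\|c\|_1=O(1)$.

Let $T=(T_1,T_\kappa)$ be the squared tables of a sweep. The *residual* of $c$ is $\frac12|\sum c_ic_jT_\lambda(i,j)|$, where $\lambda=1$ for (R1)–(R3) and $\lambda=\kappa$ for (R4). For a GULP sweep, (2) shows that the residual is a fixed constant times the squared norm of the expression. Put $\nu=T_1(0,\star)$. The *defect* of $T$ is the largest residual divided by $\nu$, and is infinite if $\nu=0$.

The role of (R4) comes from the identity

$$\psi(z):=\frac{2+\theta}{1+\theta z/2}-\frac{1+\theta}{1+\theta z}-1=\frac{\theta^2\,z(1-z)}{(1+\theta z)(2+\theta z)}. \tag{5}$$

**Claim 1.** *A solution with error $\eta$ gives a GULP sweep with defect $O(\eta)$, all of whose squared distances are at most $4\kappa^2\nu$.*

*Proof.* Put $Z_\star=I$, $Z_x=P_x$, and $Z_{(x,y)}=P_x+P_y$. On $\mathbb R^N$, define

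$$A_0=(1+\theta)I,\qquad A_p=(1+\theta)(I+\theta Z_p),\qquad A_{\bar p}=(1+\theta)(I+\theta Z_p/2).$$

Their spectra lie in $(1,\kappa]$, so they come from the positive semidefinite operators $K_i=(\kappa-A_i)(A_i-1)^{-1}$.

The expressions (R1)–(R3) vanish. By (5), the expression (R4) has norm $O(\|Z_p^2-Z_p\|)$. This is zero unless $p=(x,y)\in F$. In that case,

$$\|Z_p^2-Z_p\|^2=\|P_xP_y+P_yP_x\|^2\le4\eta N.$$

Finally, $\nu=\theta^2(1+\theta)^2N/(\kappa-1)^2$, and each $A_i-A_j$ has operator norm at most $2\theta(1+\theta)$. Hence $T_1\le4\nu$, and $T_\kappa\le\kappa^2T_1$ by Theorem 2(i). ∎

**Claim 2.** *For all sufficiently small $\eta$, a GULP sweep of width $k$ and defect at most $\eta$ gives a solution of dimension at most $mk$ and error $O(\eta)$.*

*Proof.* Work on the span of the ranges of the $K_i$, which has dimension at most $mk$. Put

$$Y_i=A_0^{-1/2}A_iA_0^{-1/2},\qquad Z_p=(Y_p-I)/\theta,\qquad\zeta=\sqrt\eta\,\|Z_\star\|.$$

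Then $Y_0=I$, and each $Y_i$ has spectrum in $[1/\kappa,\kappa]$. Multiplying on both sides by $A_0^{1/2}$ or by $A_0^{-1/2}$ changes norms by a factor of at most $\kappa$. So $Z_\star\ne0$, and (R1)–(R4) have norm $O(\zeta)$ when the $A_i$ are replaced by the $Y_i$.

*Projections.* By (R1), $Y_{\bar p}$ is within $O(\zeta)$ of $I+\theta Z_p/2$. Both matrices are at least $I/\kappa$, so their inverses are also within $O(\zeta)$. Now (R4) gives $\|\psi(Z_p)\|=O(\zeta)$, and (5) gives $\|Z_p^2-Z_p\|=O(\zeta)$.

Let $P_p$ be the spectral projection of $Z_p$ for $[\frac12,\infty)$. Since $|z-\mathbf 1_{z\ge1/2}|\le2|z^2-z|$ for every real $z$, we have $\|Z_p-P_p\|=O(\zeta)$. Let $E=P_\star$ and $N=\operatorname{rank}E$. For small $\eta$, we get $\sqrt N\ge\|Z_\star\|/2>0$, and so $\zeta^2\le4\eta N$.

*Orthogonality.* For $e=(x,y)\in F$, put $S=P_x+P_y$. By (R3), $\|S-P_e\|=O(\zeta)$, so $\|S^2-S\|\le4\|S-P_e\|=O(\zeta)$. Moreover,

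$$\|S^2-S\|^2=2\|P_xP_y\|^2+2\|P_xP_yP_x\|^2.$$

Thus $\|P_xP_y\|=O(\zeta)$.

*Rounding.* Fix $v$ and write $P_a=P_{v,a}$. By (R2), $\|\sum_aP_a-E\|=O(\zeta)$. Since $\|P_bP_a\|=O(\zeta)$ for $b\ne a$, it follows that $\|(I-E)P_a\|=O(\zeta)$.

We construct mutually orthogonal projections $Q_a\preceq E$ with $\|Q_a-P_a\|=O(\zeta)$, by induction on $a<q$. The projection $G=E-\sum_{b<a}Q_b$ satisfies

$$\|(I-G)P_a\|\le\|(I-E)P_a\|+\sum_{b<a}\|Q_bP_a\|=O(\zeta).$$

Let $Q_a\preceq G$ be the spectral projection of $GP_aG$ for $[\frac12,\infty)$. It is a nearest projection to $GP_aG$, so

$$\|Q_a-P_a\|\le2\|GP_aG-P_a\|\le4\|(I-G)P_a\|=O(\zeta).$$

Finally, set $Q_q=E-\sum_{a<q}Q_a$, which is within $O(\zeta)$ of $P_q$.

Doing this for every $v$ gives projections on the range of $E$ that sum to the identity for each question. For $(x,y)\in F$, they satisfy $\operatorname{tr}(Q_xQ_y)=\|Q_xQ_y\|^2=O(\zeta^2)=O(\eta N)$. ∎

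**Choice of constants.** Choose a rational $\eta_0>0$ such that defect $3\eta_0$ gives error at most $\delta$ in Claim 2. Fix an integer $R\ge4\kappa^2+2$. Call $T$ *good* if its defect is at most $2\eta_0$ and its entries are at most $R\nu$.

Suppose $T$ is good and $T'$ is within distortion $1+\varepsilon$ of it, where $\varepsilon\le1$. After rescaling, $T\le T'\le(1+3\varepsilon)T$. Each residual then changes by $O(\varepsilon)\nu$, and $\nu$ does not decrease. So there is a constant $\varepsilon_0>0$ with the following property:

> (∗) A GULP sweep of width $k$ within distortion $1+\varepsilon_0$ of a good sweep gives a solution of dimension at most $mk$ and error $\delta$.

If the machine halts, Claim 1 provides a GULP sweep $T^*$ with defect at most $\eta_0$ and entries at most $4\kappa^2\nu$. In particular, $T^*$ is good.

**Part (ii).** Suppose such a computable $f$ exists. By (∗), the machine halts if and only if there is a solution of dimension at most $mf(m)$ and error $\delta$. This is a first-order statement over the reals, so it is decidable [Tar51]. This contradicts the undecidability of the halting problem.

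**Part (i).** Let $\alpha=\omega(1)^2$ and $\beta=\omega(\kappa)^2<\alpha$. Fix a positive rational $\gamma\le(\alpha-\beta)/(\alpha+\beta)$, and let $\tau\in(0,1)$ be a small rational constant.

Any pair $U=(U_1,U_\kappa)$ whose off-diagonal entries lie in $\tau[1-\gamma/m,1+\gamma/m]$ is a squared layered sweep with levels $1$ and $\kappa$. Indeed, solve

$$U_1=\alpha E+\beta E',\qquad U_\kappa=\beta E+\alpha E'.$$

The off-diagonal entries of $E$ and $E'$ lie in $\frac{\tau}{\alpha+\beta}[1-\frac1m,1+\frac1m]$, so both tables are squared Euclidean.

Let $M=\lceil m/(\tau\gamma)\rceil$. List all good pairs of tables with entries in $\frac1M\mathbb Z\cap[0,R]$. This list is finite and computable from the machine.

Suppose the machine halts. Rescale $T^*$ so that $\nu=1$, and choose $U$ as above so that $T^*+U$ has entries in $\frac1M\mathbb Z$. This sum is attainable, and its entries are at most $R$. Adding $U$ changes each residual by $O(\tau)$ and increases $\nu$. For small $\tau$, the sum is therefore good, and it appears in the list.

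Suppose instead that the machine does not halt. By (∗), no member of the list is within distortion $1+\varepsilon_0$ of a GULP sweep.

Now run the supposed algorithm on all members of the list in parallel, until one is accepted or all are rejected. The first outcome occurs if the machine halts, and the second occurs otherwise. This decides the halting problem, a contradiction. ∎
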